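# AN EXACT CONSTANT FOR DENSITY ESTIMATION AT A POINT, ON AVERAGE OVER SAMPLE SIZES

Claude

*Autonomous unpublished manuscript*

A bounded density $f$ on $R^d$ is to be estimated at the origin, where it satisfies a Lipschitz condition of order $\lambda>0$ in quadratic mean. The order $\lambda$, and bounds for $f(0)$ and for the mean Lipschitz constant, are known. We hold $f$ fixed and take the logarithmic mean, over sample sizes, of the normalized mean square error. The minimax value of this mean among all estimators is found in closed form, and it is attained by one explicit delta sequence. An almost sure convolution theorem gives the lower bound for almost every density drawn from an explicit conditioned Gaussian law. The minimax value is unchanged if the densities must also satisfy an ordinary Lipschitz condition with an unrestricted constant. Finally, the optimal delta sequence is asymptotically unbiased at every density continuous at the origin, and no nonnegative delta sequence of unit mass is optimal.

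*AMS subject classifications.* Primary 62G07; secondary 62C20, 62G20, 30H10.
*Key words and phrases.* Delta sequences, exact constants, convolution theorem, logarithmic means, Mellin transform.

**1. Introduction.** The best rate of mean square convergence at a point, for densities of smoothness $\lambda$, is $n^{-r}$ with $r=2\lambda/(2\lambda+d)$. For $d=1$ this is due to Farrell (1972). Much less is known about the constant. Sacks and Ylvisaker (1981) found the minimax kernels, but Sacks and Strawderman (1982) showed that nonlinear estimators do better. Donoho and Liu (1991) located the minimax risk to within a factor $1.25$.

Exact constants are known for integrated squared error (Pinsker (1980), Efromovich and Pinsker (1982)) and for the supremum norm (Korostelev and Nussbaum (1999)). They are also known for adaptive estimation at a point, where the rate is slower by a logarithm (Lepski and Spokoiny (1997)). We know of no closed form for squared error at a point at the rate $n^{-r}$ itself.

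Walter and Blum (1979) treated the linear estimators as one family, the delta sequence estimators. For $d=1$ and $\lambda<1$ they obtained the rate $n^{-r}$ at each bounded density satisfying a Lipschitz condition at the point. They argued in two ways that the rate cannot be improved. Farrell's bound covers all estimators, but its unfavorable density changes with $n$. Their own example is a single density which serves for all $n$, but it covers only certain nonnegative delta sequences. The distinction matters, since in nonparametric problems every fixed parameter can be a point of superefficiency (Brown, Low and Zhao (1997)).

In this paper we obtain a bound which covers all estimators, holds at a fixed density, and has the exact constant. We average the normalized error logarithmically over sample sizes, and the squared Lipschitz quotient logarithmically over distances. If $f(0)\le M$ and the mean Lipschitz constant is at most $L$, the minimax value of the averaged error is $C_*M^rL^{2-2r}$, where

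$$
C_*=\frac1{1-r}\Big(\frac{\sin \pi r}{\pi v}\Big)^{r}\exp\Big\{-2\int_0^r\log(2\sin\pi s)\,ds\Big\}\prod_{0<2j<\lambda}\frac{\sin^2\frac{\pi(2j+d)}{2\lambda+d}}{\sin^2\frac{2\pi j}{2\lambda+d}}. \tag{1}
$$

Here $v$ is the volume of the unit ball and $j$ runs through integers. A delta sequence attains this value (Theorem 1), and no estimator does better (Theorems 2 and 3). Theorem 2 shows further that, at almost every density of a least favorable family, the error of any estimator is a normal error plus an independent term, in the sense of logarithmic frequencies. Theorem 4 takes up the conflict between accuracy and asymptotic unbiasedness with which Walter and Blum end. We do not determine the minimax constant for a single sample size, and we do not consider unknown $\lambda$.

Several tools are borrowed. Barron and Hengartner (1998) used averages over sample sizes to limit superefficiency under information loss. Logarithmic means and Lemma 1 are familiar from the almost sure central limit theorem (Lacey and Philipp (1990)). Theorem 2 is modeled on the convolution theorem of Hájek (1970) in its almost everywhere form (van der Vaart (1998), Section 8.6). Its proof combines the integration by parts behind the van Trees inequality (Gill and Levit (1995)) with Stein's characterization of the normal law. The kernel comes from an extremal problem of three lines type. Without prescribed zeros, that problem was solved by Carvalho Corso and Ried (2025) in work on the Lieb–Thirring inequalities; see also Carvalho Corso (2024).

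**2. Mean Lipschitz conditions and logarithmic means.** Let $X_1,X_2,\dots$ be i.i.d. with density $f$ on $R^d$. Fix $\lambda>0$ and put

$$
\beta=\lambda/d,\qquad r=2\beta/(2\beta+1),\qquad \Gamma=\{2j/d:\ j=0,1,\dots;\ 2j<\lambda\}.
$$

Thus $2\beta(1-r)=r$ and $\Gamma\subset[0,\beta)$.

DEFINITION 1. A bounded density $f$ is *Lipschitz of order $\lambda$ at $0$ in quadratic mean* if, for some polynomial $P$ of degree less than $\lambda$ with $P(0)=f(0)$,

$$
L(f)^2=\limsup_{\varepsilon\to0}\frac1{dv\log(1/\varepsilon)}\int_{\varepsilon<|x|<1}\Big(\frac{f(x)-P(x)}{|x|^\lambda}\Big)^2\frac{dx}{|x|^d}<\infty .
$$

For $M,L>0$, let $\mathcal F(M,L)$ be the set of such densities with $f(0)\le M$ and $L(f)\le L$.

The polynomial is unique, and the normalization makes the expression an average.

EXAMPLES.

(i) *The ordinary Lipschitz condition.* If $|f(x)-P(x)|\le L|x|^\lambda$ near $0$, then $L(f)\le L$.

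(ii) *An oscillating density.* If $f(x)=f(0)+|x|^\lambda\sin\log|x|$ near $0$, then $L(f)^2=1/2$.

(iii) *A rough density.* Let $d=1$ and $\lambda<1$, and let $f-f(0)$ agree near $0$ with a standard fractional Brownian motion of index $\lambda$. The ordinary condition fails, but $L(f)=1$ almost surely by the ergodic theorem.

DEFINITION 2. For a sequence $(x_n)$ write

$$
A_N[x_n]=\frac{\sum_{n\le N}x_n/n}{\sum_{n\le N}1/n},\qquad \|x\|^2=\limsup_{N\to\infty}A_N[x_n^2].
$$

An *estimator* $T$ is any sequence of real measurable functions $T_n(X_1,\dots,X_n)$. Its *mean risk* at $f$ is

$$
\mathcal R(T,f)=\limsup_{N\to\infty}A_N\big[n^rE_f(T_n-f(0))^2\big].
$$

NOTE. At a fixed density there can be no lower bound of order $n^{-r}$ for all estimators and all large $n$. The rule $T_n=M(2^{-k}n-1)$ for $2^k\le n<2^{k+1}$ ignores the data, yet it comes within $2M/n$ of every number in $[0,M]$ infinitely often.

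We shall need two laws of large numbers.

LEMMA 1. *Suppose that $|EY_nY_{n'}|\le\alpha_n\alpha_{n'}(n/n')^\varepsilon$ for $n\le n'$, where $\varepsilon>0$ and $\|\alpha\|<\infty$. Then $A_N[Y_n]\to0$ almost surely.*

Since $2\alpha_n\alpha_{n'}\le\alpha_n^2+\alpha_{n'}^2$, we have $E(\sum_{n\le N}Y_n/n)^2=O(\log N)$. This gives almost sure convergence along $N_j=[e^{j^2}]$. Let $V_j$ be the sum of $|Y_n|/n$ over $N_j<n\le N_{j+1}$. By Schwarz's inequality, $\sum_j j^{-4}EV_j^2$ is at most a multiple of $\sum_{n\ge2}\alpha_n^2/(n\log^{3/2}n)$, which is finite by partial summation. Hence $V_j/j^2\to0$ almost surely, and the lemma follows.

LEMMA 2. *Let $Z_n=n^{-1/2}\sum_{i\le n}\zeta_n(X_i)$, where $E\zeta_n(X_1)=0$, $E\zeta_n^2(X_1)\to\sigma^2$ and $\sup\zeta_n^2=O(n)$. If the $y_n$ are numbers with $\|y\|<\infty$, then almost surely*

$$
A_N[(Z_n+y_n)^2]-A_N[y_n^2]\to\sigma^2 .
$$

For $n\le n'$ we have $EZ_nZ_{n'}=O((n/n')^{1/2})$ and

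$$
\operatorname{Cov}(Z_n^2,Z_{n'}^2)=2(EZ_nZ_{n'})^2+\frac{E\zeta_n^2\zeta_{n'}^2-E\zeta_n^2E\zeta_{n'}^2-2(E\zeta_n\zeta_{n'})^2}{n'}=O(n/n').
$$

It remains to apply Lemma 1 to $Z_n^2-EZ_n^2$ and to $y_nZ_n$.

**3. The optimal delta sequence.** We construct the kernel from its Mellin transform $k$. The variance is governed by the $L^2$ norm of $k$ on the line $\operatorname{Re}z=-\frac12$, and the mean squared bias by the supremum of $|k|$ on $\operatorname{Re}z=\beta$. The kernel should have mass $k(0)=1$.

The strip between these lines has width $w=\beta+\frac12$. Put $\alpha=\pi/(2w)=\pi(1-r)$ and

$$
p(z)=\frac{\sin\alpha}{2w\{\cos(\pi(z+\frac12)/w)-\cos\alpha\}},\qquad
p_\pm(\omega)=\frac{\sin\alpha}{2w\{\cosh(\pi\omega/w)\pm\cos\alpha\}} .
$$

Then $p(-\frac12+i\omega)=p_-(\omega)$ and $p(\beta+i\omega)=-p_+(\omega)$. The only pole of $p$ in the closed strip is at $0$, with residue $-1/(2\pi)$. The functions $p_-$ and $p_+$ are the Poisson kernels of the left and right edges at the point $0$. Their integrals are $r$ and $1-r$, and

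$$
\int p_+(\omega)e^{i\omega u}\,d\omega=\frac{\sinh(u/2)}{\sinh wu}. \tag{2}
$$

Let $Q$ be analytic in the strip and real on the real axis, with $\operatorname{Re}Q$ equal to the Poisson integral of the values $\frac12\log p_-$ on the left edge and $0$ on the right edge. Define

$$
B(z)=\prod_{\gamma\in\Gamma,\ \gamma>0}\frac{\sin\alpha(\gamma-z)}{\sin\alpha(\gamma+z+1)},\qquad b=\frac{e^{-Q(0)}}{B(0)},\qquad k=bBe^{Q},
$$

$$
K(t)=\frac1{2\pi}\int k(x+i\omega)\,t^{-1-x-i\omega}\,d\omega,\qquad t>0,\quad -\tfrac12\le x<\beta. \tag{3}
$$

PROPOSITION 1. *The function $K$ is real and does not depend on $x$. It has the following properties.*

(a) *For each $x\in[-\frac12,\beta)$, the function $t^{1+x}(|K(t)|+t|K'(t)|)$ is bounded on $(0,\infty)$.*

(b) *In the open strip, $\int_0^\infty K(t)t^z\,dt=k(z)$. In particular $\int K=1$, and $\int K(t)t^\gamma dt=0$ for $\gamma\in\Gamma\setminus\{0\}$. Also $\int K^2=rb^2/(2\pi)$.*

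(c) $\limsup_{\varepsilon\downarrow0}\sup_\omega|k(\beta-\varepsilon+i\omega)|\le b$.

(d) *$K$ is bounded and continuous on $[0,\infty)$, with $K(0)=b^2/(2\pi)$. The function $\Delta=K/K(0)$ has the expansion*

$$
\Delta(t)=\sum_{\gamma\in\Gamma}c_\gamma t^\gamma+t^\beta h(\log t),\qquad h(u)=-\int\frac{p_+(\omega)e^{i\omega u}}{k(\beta+i\omega)}\,d\omega, \tag{4}
$$

*where the $c_\gamma$ are real, $c_0=1$, and $h$ is a Schwartz function.*

(e) $C_*=b^2(2\pi v)^{-r}(1-r)^{r-1}$.

The boundary values of $\operatorname{Re}Q$ are real analytic, so $Q$ continues across both edges. We have $\log p_-(\omega)=-\pi|\omega|/w+O(1)$. Seen from $x+i\omega$, the left edge has harmonic measure $(\beta-x)/w$, and the first absolute moment of this measure about $\omega$ is bounded. Hence, uniformly in the closed strip,

$$
\operatorname{Re}Q(x+i\omega)=-\frac{\pi|\omega|}{2w}\cdot\frac{\beta-x}{w}+O(1). \tag{5}
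$$

The function $B$ is analytic on the closed strip and has modulus one on its edges, and $|B|\to1$ at infinity. So $|B|\le1$. Its zeros in the strip are simple and are the positive points of $\Gamma$. Consequently

$$
k(0)=1,\qquad |k(-\tfrac12+i\omega)|^2=b^2p_-(\omega),\qquad |k(\beta+i\omega)|=b. \tag{6}
$$

By (5) and Cauchy's theorem, (3) is independent of $x$ and (a) holds. The integral is real because $k(\bar z)=\overline{k(z)}$. Fourier inversion and Plancherel's theorem in the variable $\log t$ give (b). Part (c) follows from $\operatorname{Re}Q(\beta-\varepsilon+i\omega)\le(\varepsilon/2w)\log p_-(0)$.

For (d), take $x=-\frac12$ in (3), replace $\omega$ by $-\omega$, and use (6). This gives

$$
K(t)=\frac{b^2}{2\pi i}\int_{\operatorname{Re}z=-1/2}\frac{p(z)}{k(z)}\,t^z\,dz .
$$

By (5), $p/k$ decreases exponentially in the closed strip. Its poles there are simple and form the set $\Gamma$. Moving the line of integration to $\operatorname{Re}z=\beta$ gives (4), the pole at $0$ contributing $b^2/(2\pi)$ to $K$.

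Reflection of $\operatorname{Re}Q$ in the right edge, together with (5), shows that each derivative of $Q$ is $O(1+|\omega|)$ on that edge. The derivatives of $B$ are bounded there. Thus $p_+(\omega)/k(\beta+i\omega)$ is a Schwartz function, and so is $h$. Boundedness and continuity of $K$ follow from (4) and (a).

For (e), substitute $e^{\pi\omega/w}=\sin\pi s/\sin\pi(r-s)$, where $0<s<r$. Then

$$
\frac{ds}{d\omega}=p_-(\omega)=\frac{\sin\pi s\,\sin\pi(r-s)}{w\sin\pi r},
$$

and therefore

$$
2Q(0)=\int p_-\log p_-=2\int_0^r\log\sin\pi s\,ds-r\log(w\sin\pi r). \tag{7}
$$

The product in (1) is $B(0)^{-2}$, and $w(1-r)=\frac12$. This proves (e).

Our delta sequence and its estimator are

$$
\delta_m(x)=mK(mv|x|^d),\qquad \hat f_n=\frac1n\sum_{i=1}^n\delta_{m_n}(X_i),\qquad m_n=cn^{1-r}. \tag{8}
$$

Given $L$, we write

$$
\ell=Lv^{-\beta},\qquad c(M)=\Big(\frac{2\pi\ell^2}{(1-r)M}\Big)^{1-r}.
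$$

THEOREM 1. *Let $\lambda,M,L>0$, and let $\hat f$ be the estimator* (8) *with $c=c(M)$. Then for every $f\in\mathcal F(M,L)$,*

$$
\mathcal R(\hat f,f)\le C_*M^rL^{2-2r}.
$$

*With probability one, $\limsup_NA_N[n^r(\hat f_n-f(0))^2]$ satisfies the same bound.*

The bias will be handled by a lemma. Put $\kappa(u)=e^{(\beta+1)u}K(e^u)$.

LEMMA 3. *Let $\eta$ be locally square integrable on the line and decrease exponentially at $+\infty$. Suppose that $[\eta]^2=\limsup_{T\to\infty}T^{-1}\int_{-T}^0\eta^2$ is finite. Put*

$$
y(u)=\int\kappa(s+u)\eta(s)\,ds,\qquad y_n=y((1-r)\log n).
$$

*Then $\limsup_NA_N[y_n^2]\le b^2[\eta]^2$.*

By (a), $|\kappa(u)|+|\kappa'(u)|=O(e^{\varepsilon u})$ on the whole line for each $\varepsilon\in(0,w]$. For small $\varepsilon>0$ the integral $\int e^{\varepsilon s}|\eta(s)|\,ds$ is finite, so $|y(u)|+|y'(u)|=O(e^{\varepsilon u})$. Comparing the sum with an integral, we find

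$$
\sum_{n\le N}\frac{y_n^2}{n}=\frac1{1-r}\int_0^Ty^2+O(1),\qquad T=(1-r)\log N .
$$

Fix $a>1$. Split $\eta$ into its parts $\eta_1$ on $[-aT,\infty)$ and $\eta_2$ on $(-\infty,-aT)$, and write $y=y^{(1)}+y^{(2)}$ accordingly. For $u\le T$, $|y^{(2)}(u)|$ is at most a multiple of $\int_{-\infty}^{-aT}e^{w(s+T)}|\eta(s)|\,ds$, which tends to zero.

For small $\varepsilon>0$ the function $e^{-\varepsilon u}\kappa(u)$ is integrable and has Fourier transform $k(\beta-\varepsilon+i\omega)$. By Plancherel's theorem,

$$
\int e^{-2\varepsilon u}y^{(1)}(u)^2\,du\le\sup_\omega|k(\beta-\varepsilon+i\omega)|^2\int e^{2\varepsilon s}\eta_1(s)^2\,ds .
$$

Let $\varepsilon\downarrow0$. Fatou's lemma and (c) give $\int (y^{(1)})^2\le b^2\int\eta_1^2$. Thus $\limsup T^{-1}\int_0^Ty^2\le ab^2[\eta]^2$, and the lemma follows as $a\downarrow1$.

To prove the theorem, let $c>0$ be arbitrary for the moment and put $\theta=f(0)$. The variable $U_i=v|X_i|^d$ has a bounded density $g$, where $g(t)$ is the mean of $f$ over the sphere $v|x|^d=t$. Terms of odd degree in $P$ have spherical mean zero, so

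$$
g(t)=\theta+\sum_{\gamma\in\Gamma,\ \gamma>0}a_\gamma t^\gamma+t^\beta\eta(\log t).
$$

Here $[\eta]\le\ell$ by Jensen's inequality, and $\eta$ decreases exponentially at $+\infty$ because $g$ is bounded. By (b), the normalized bias $n^{r/2}(E_f\hat f_n-\theta)$ is the sequence $y_n$ of Lemma 3 formed from

$$
\eta_c(s)=c^{-\beta}\eta(s-\log c). \tag{9}
$$

The term $n^{r/2}(\hat f_n-E_f\hat f_n)$ is the $Z_n$ of Lemma 2, with $\zeta_n=n^{(r-1)/2}(\delta_{m_n}-E_f\hat f_n)$. We have $\sup\zeta_n^2=O(n^{1-r})$. Since $t^{-1}\int_0^t|g-\theta|\to0$ as $t\to0$ and $g$ is bounded,

$$
E_f\zeta_n^2=c\int K(t)^2g(t/m_n)\,dt+o(1)\to c\theta\int K^2 .
$$

By Lemmas 2 and 3, both limits superior in the theorem are at most $R_1(c)+R_2(c)$, where

$$
R_1(c)=\frac{rb^2\theta c}{2\pi},\qquad R_2(c)=b^2\ell^2c^{-2\beta}. \tag{10}
$$

By (e),

$$
R_1(c(\theta))=rR,\qquad R_2(c(\theta))=(1-r)R,\qquad\text{where } R=C_*\theta^rL^{2-2r}. \tag{11}
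$$

The bound (10) increases with $\theta$. Replacing $\theta$ by $M$ and using (11) completes the proof.

**4. Densities for which the constant is exact.** Fix $L>0$, $\theta_0>0$ and $0<\rho\le\theta_0/2$, and put $\tau=1/(2\theta_0)$. Let $\xi$ be a centered stationary Gaussian process on the line with spectral density $\ell^2p_+/(1-r)$. By (2),

$$
E\,\xi(0)\xi(u)=\frac{\ell^2\sinh(u/2)}{(1-r)\sinh wu}.
$$

The process has variance $\ell^2$ and smooth paths, and it is ergodic. Let $a_\gamma$, $\gamma\in\Gamma$, be standard normal variables, independent of each other and of $\xi$. Put

$$
G(t)=\sum_{\gamma\in\Gamma}a_\gamma t^\gamma+t^\beta\xi(\log t),\quad 0<t\le\tau,\qquad G(0)=a_0 .
$$

Since $\xi(u)=o(|u|)$ almost surely, $G$ is a centered Gaussian element of $C[0,\tau]$. The event $\|G\|_\infty<\rho$ therefore has positive probability. When $\|G\|_\infty\le\rho$ we define a density by

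$$
f(x)=g(v|x|^d),\qquad g(t)=\begin{cases}\theta_0+G(t),&0\le t\le\tau,\\ \theta_0-\tau^{-1}\int_0^\tau G,&\tau<t\le2\tau,\\ 0,&t>2\tau.\end{cases} \tag{12}
$$

DEFINITION 3. The *least favorable law* $\Pi$ is the law of the density (12), given that $\|G\|_\infty<\rho$.

For $\Pi$-almost every $f$ we have $|f(0)-\theta_0|<\rho$ and, by the ergodic theorem, $L(f)=L$.

THEOREM 2. *Let $T$ be any estimator. Given $f$, put $R=C_*f(0)^rL^{2-2r}$, let $\hat f_n$ be given by* (8) *with $c=c(f(0))$, and write*

$$
n^{r/2}(T_n-f(0))=e_n+\tilde e_n,\qquad e_n=n^{r/2}(\hat f_n-f(0)).
$$

*For $\Pi$-almost every $f$, the following statements hold with $P_f$-probability one.*

(i) *Consider the distributions which give the points $(e_n,\tilde e_n)$, $n\le N$, weights proportional to $1/n$. They are tight on $(-\infty,\infty)\times[-\infty,\infty]$, and each of their limit points is a product $\mathcal N(0,R)\times\nu$.*

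(ii) *For every continuous nondecreasing function $\mathcal L\ge0$ on $[0,\infty)$, with $Z$ standard normal,*

$$
\liminf_{N\to\infty}A_N\big[\mathcal L(n^{r/2}|T_n-f(0)|)\big]\ge E\mathcal L(R^{1/2}|Z|).
$$

*In particular, for $\Pi$-almost every $f$,*

$$
\liminf_{N\to\infty}A_N\big[n^rE_f(T_n-f(0))^2\big]\ge C_*f(0)^rL^{2-2r}. \tag{13}
$$

The idea is to perturb $f$ in the direction of the kernel itself. By (4), this perturbation is an admissible shift of $G$. In the first three steps $c>0$ is a fixed rational number, $m_n=cn^{1-r}$, and $\theta=f(0)=\theta_0+a_0$.

*Step 1: the scores.* Under the spectral isometry $\xi(u)\leftrightarrow e^{i\omega u}$, let $\xi^*(s)$ be the real Gaussian variable corresponding to the complex conjugate of

$$
-(1-r)\ell^{-2}e^{i\omega s}/k(\beta+i\omega).
$$

By (4) and (6),

$$
E\,\xi(u)\xi^*(s)=h(u+s),\qquad E\,\xi^*(s)\xi^*(s')=\frac{(1-r)^2}{b^2\ell^4}E\,\xi(s)\xi(s').
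$$

Define

$$
W_n=c^\beta\xi^*(\log m_n)+n^{-r/2}\sum_{\gamma\in\Gamma}c_\gamma m_n^\gamma a_\gamma .
$$

Since $n^{-r/2}m_n^\beta=c^\beta$, formula (4) gives $E\,G(t)W_n=n^{-r/2}\Delta(m_nt)$. Every $\gamma\in\Gamma$ is less than $\beta$, so for some $\varepsilon>0$

$$
EW_n^2\to(1-r)^2/R_2(c),\qquad EW_nW_{n'}=O((n/n')^\varepsilon)\quad(n\le n'). \tag{14}
$$

Each variable $Y$ in the Gaussian space spanned by $\xi$ and the $a_\gamma$ has the form $Y^\perp+sE(YW_n)$, where $s=W_n/EW_n^2$ is independent of all the $Y^\perp$. Let $D_n$ denote differentiation in $s$, with the $Y^\perp$ and the observations held fixed. Then

$$
D_nG(t)=n^{-r/2}\Delta(m_nt),\qquad D_n\theta=n^{-r/2},\qquad \int D_ng=0 .
$$

Because $\Delta$ is integrable, $D_ng=O(n^{-r/2}m_n^{-1})$ on $(\tau,2\tau]$. Hence

$$
n\int(D_ng)^2\to\frac1c\int\Delta^2=\frac{2\pi r}{cb^2}. \tag{15}
$$

Put

$$
\Lambda_n=\sum_{i\le n}\frac{D_ng(U_i)}{g(U_i)},\qquad S_n=\Lambda_n-W_n .
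$$

On $[0,2\tau]$ we have $g\ge\theta_0/2$, and $g$ is continuous at $0$. So, given the Gaussian variables, $\Lambda_n$ is a sum of the kind in Lemma 2, with $\sigma^2=2\pi r/(cb^2\theta)=r^2/R_1(c)$. By (14), Lemma 1 applies to $W_n^2-EW_n^2$. Lemma 2 with $y_n=-W_n$ now shows that, almost surely,

$$
A_N[S_n^2]\to I(c)=\frac{r^2}{R_1(c)}+\frac{(1-r)^2}{R_2(c)} . \tag{16}
$$

*Step 2: an almost sure integration by parts.* Let $\chi=(\rho-\|G\|_\infty)_+^2$. Let $\mathbf E$ denote expectation when the Gaussian law is weighted by $\chi/E\chi$ and the observations are then drawn from $f$. The resulting law of $f$ has the same null sets as $\Pi$.

Suppose $H$ is a function of the Gaussian variables and of $X_1,\dots,X_n$. We apply the one-dimensional identity $E(D_nJ)=E(JW_n)$ to $J=\chi E_fH$ and obtain

$$
\mathbf E(D_nH+HS_n)=-E\{(D_n\chi)E_fH\}/E\chi . \tag{17}
$$

For the functions $H$ used below this is legitimate. Indeed $J$ is Lipschitz and compactly supported in $s$, since the densities (12) have a common support and are bounded below on it.

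Let $e_n^c$ and $\tilde e_n^c$ be defined like $e_n$ and $\tilde e_n$, but with the present constant $c$ in (8). Then $\tilde e_n^c$ depends on the observations alone, and $D_{n'}e_n^c=-(n/n')^{r/2}$. Let $\Phi(x,y)=\psi(x)\varphi(y)$, where $\psi$ is smooth with compact support and $\varphi$ is continuous on $[-\infty,\infty]$. Write $\Phi_n,\Phi_n',\Phi_n''$ for $\Phi$ and its first two derivatives in $x$, evaluated at $(e_n^c,\tilde e_n^c)$. Put

$$
Y_n=D_n\Phi_n+\Phi_nS_n=\Phi_nS_n-\Phi_n' .
$$

For $n\le n'$ we use (17) with index $n'$ and $H=Y_n\Phi_{n'}$. Since $D_{n'}\chi=O(n'^{-r/2})$ and the $S_n$ have bounded second moments,

$$
\mathbf EY_nY_{n'}=-\mathbf E(\Phi_{n'}D_{n'}Y_n)+O(n'^{-r/2}).
$$

Direct differentiation gives

$$
D_{n'}Y_n=-\Big(\frac n{n'}\Big)^{r/2}(\Phi_n'S_n-\Phi_n'')-\Phi_n\Big\{\sum_{i\le n}\frac{D_ng\,D_{n'}g}{g^2}(U_i)+EW_nW_{n'}\Big\}.
$$

By (15) and Schwarz's inequality, the sum over $i$ has mean absolute value $O((n/n')^{1/2})$. Together with (14), this shows that $\mathbf EY_nY_{n'}=O((n/n')^\varepsilon)$ for some $\varepsilon>0$. By Lemma 1, almost surely,

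$$
A_N[\Phi_nS_n-\Phi_n']\to0 . \tag{18}
$$

We use this for a countable set of $\psi$ dense in the $C^1$ norm and a countable set of $\varphi$ dense in the uniform norm. In view of (16), outside one null set (18) then holds for every $\Phi$ of the stated form and every rational $c$. By Fubini's theorem, (16) and (18) hold $P_f$-almost surely for almost every realization of the Gaussian variables with $\|G\|_\infty<\rho$. We fix such a realization.

*Step 3: the score is nearly proportional to the error.* By (10), $\|e^c\|^2\le R_1(c)+R_2(c)$ almost surely. Choose $\psi$ with $|\psi'|\le1$, with $\psi(x)$ between $0$ and $x$, and with $\psi(x)=x$ for $|x|\le q$. Then $(x-\psi(x))^2\le x^2-\psi(x)^2$. Writing $I=I(c)$, we obtain

$$
(e_n^c-S_n/I)^2\le2(e_n^c-\psi(e_n^c))^2+2(\psi(e_n^c)-S_n/I)^2\le2(e_n^c)^2-4\psi(e_n^c)S_n/I+2S_n^2/I^2 .
$$

By (18) with $\varphi=1$ and Chebyshev's inequality,

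$$
\liminf_N A_N[\psi(e_n^c)S_n]=\liminf_N A_N[\psi'(e_n^c)]\ge1-2\|e^c\|^2/q^2 .
$$

Letting $q\to\infty$ and using (16), we find

$$
\|e^c-S/I(c)\|^2\le2\{R_1(c)+R_2(c)-1/I(c)\}. \tag{19}
$$

*Step 4: conclusion.* Let $c$ tend to $c_0=c(\theta)$ through the rationals. By (11), $I(c)\to1/R$ and the right side of (19) tends to zero. Lemmas 2 and 3, applied to the difference of the two kernel estimators, give almost surely

$$
\|e^c-e\|^2\le\theta\int\{cK(ct)-c_0K(c_0t)\}^2dt+b^2[\eta_c-\eta_{c_0}]^2 ,
$$

with $\eta_c$ as in (9). The integral tends to zero. So does the last term, since $\eta=\xi$ on a left half line and the averages of $\xi^2+\xi'^2$ over $[-T,0]$ are almost surely bounded. Thus $\|e^c-e\|=\|\tilde e^c-\tilde e\|\to0$ and $\|S-e/R\|\to0$. For Lipschitz $\varphi$, (18) therefore yields

$$
A_N\big[\{e_n\psi(e_n)/R-\psi'(e_n)\}\varphi(\tilde e_n)\big]\to0 . \tag{20}
$$

The distributions in (i) are tight because $\|e\|^2\le R$. Let $\mu$ be a limit point, and put $\mu_\varphi(dx)=\int\varphi(y)\,\mu(dx,dy)$, the integral being over $y$. By (20), $\mu_\varphi'=-x\mu_\varphi/R$ in the sense of distributions. Hence $\mu_\varphi$ is a multiple of $\mathcal N(0,R)$. The Lipschitz $\varphi$ are dense in $C[-\infty,\infty]$, so (i) follows.

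The function $\mathcal L(|x+y|)$, with $\mathcal L(\infty)=\sup\mathcal L$, is nonnegative and lower semicontinuous. Its integral in $x$ against $\mathcal N(0,R)$ is least when $y=0$. This gives (ii), and Fatou's lemma gives (13).

REMARK (i). For squared error the integral against $\mathcal N(0,R)\times\nu$ is $R+\int y^2d\nu$. So if $\limsup_N A_N[n^r(T_n-f(0))^2]\le R$ in Theorem 2, then $A_N[\min(\tilde e_n^2,1)]\to0$. In this sense $\hat f$ is the only efficient estimator.

REMARK (ii). The rough part $t^\beta\xi(\log t)$ of $G$ has covariance

$$
(2\beta+1)\,\ell^2\,(st)^{2\beta}\frac{s-t}{s^{2\beta+1}-t^{2\beta+1}} .
$$

For $\beta=\frac12$ this is $\ell^2$ times the harmonic mean of $s$ and $t$. Brownian motion has the minimum in its place.

Since $\xi$ is unbounded, the densities of Theorem 2 do not satisfy the ordinary Lipschitz condition used by Walter and Blum. We now show that imposing it does not change the constant. Let $\mathcal F_0(M,L)$ consist of those $f\in\mathcal F(M,L)$ for which $f(x)-P(x)=O(|x|^\lambda)$ as $x\to0$, with no restriction on the implied constant.

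THEOREM 3. *For all $\lambda,M,L>0$ and $d\ge1$,*

$$
\inf_T\sup_{f\in\mathcal F_0(M,L)}\mathcal R(T,f)=\inf_T\sup_{f\in\mathcal F(M,L)}\mathcal R(T,f)=C_*M^rL^{2-2r}.
$$

*The infima are over all estimators, and both are attained by the estimator of Theorem 1.*

Only the lower bound for $\mathcal F_0$ needs proof. We use the Gaussian correlation inequality (Royen (2014); see Latała and Matlak (2017)). It states that a centered Gaussian measure $\mu$ on a separable Banach space satisfies $\mu(C_1\cap C_2)\ge\mu(C_1)\mu(C_2)$ for closed, convex, symmetric sets $C_1,C_2$. Integrating over level sets gives the following consequence.

(∗) *If $\mu$ is weighted by a bounded, continuous, even, log-concave function and renormalized, then no closed, convex, symmetric set loses probability.*

Take $\theta_0=M-\rho$ with $\rho$ small, $c=c(\theta_0)$, and $R_0=C_*\theta_0^rL^{2-2r}$. For $j\ge1$ let $M_j$ be the maximum of $|\xi|$ on the interval $I_j=[\log\tau-j,\log\tau-j+1]$. It is a continuous seminorm of $((a_\gamma),G)$. For large $q$ put

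$$
\chi_j=\min\{1,(q+1-M_j)_+\}^2,\qquad \pi_q=P(M_1>q).
$$

Let $\Pi_J$ be the Gaussian law weighted by $\chi\chi_1\cdots\chi_J$ and renormalized. Let $\mathbf E_J$ denote the corresponding joint expectation with the observations. Property (∗) applies to this weight and to every partial product.

Suppose that each $T_n$ is bounded, and put $H=n^{r/2}(T_n-\theta)$, so that $D_nH=-1$. Integration by parts as in (17) gives

$$
1=\mathbf E_J\Big\{H\Big(S_n+\frac{D_n\chi}{\chi}+\sum_{j\le J}\frac{D_n\chi_j}{\chi_j}\Big)\Big\}. \tag{21}
$$

We bound the three terms in parentheses in $L^2$, uniformly in $J$.

First, $\mathbf E_JW_n^2\le EW_n^2$ by (∗), with $W_n$ adjoined as a coordinate. Given the Gaussian variables, $\Lambda_n$ has mean zero, and $g\ge\theta_0-\rho$ on its support. By (11), (14) and (15),

$$
\mathbf E_JS_n^2\le\frac{\theta_0}{(\theta_0-\rho)R_0}+o(1).
$$

Second, $(D_n\chi)^2/\chi=O(n^{-r})$. Applying (∗) to the weight with $\chi$ omitted, we get $\mathbf E_J(D_n\chi/\chi)^2=O(n^{-r})/E\chi$.

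Third, put $h_{nj}=c^\beta\max_{u\in I_j}|h(u+\log m_n)|$. The quantity $(D_n\chi_j)^2/\chi_j$ is at most $4h_{nj}^2$, and it vanishes when $M_j\le q$. Applying (∗) to the weight with $\chi_j$ omitted, we get

$$
\mathbf E_J(D_n\chi_j/\chi_j)^2\le4h_{nj}^2\,\pi_q/(1-\pi_q).
$$

Since $h$ is a Schwartz function, $\sum_jh_{nj}$ is bounded in $n$.

Given $\varepsilon>0$, choose $\rho$ small and then $q$ large. By (21) and Schwarz's inequality there is an $n_0$, independent of $J$ and $T$, such that

$$
\int n^rE_f(T_n-f(0))^2\,d\Pi_J\ge C_*M^rL^{2-2r}-\varepsilon,\qquad n\ge n_0 . \tag{22}
$$

By (∗), applied to compact convex symmetric sets, the laws $\Pi_J$ of $((a_\gamma),G)$ are tight. Let $\Pi_\infty$ be a weak limit point. The integrand in (22) is bounded and continuous on $\{\|G\|_\infty\le\rho\}$, so (22) holds for $\Pi_\infty$.

Under $\Pi_\infty$ we have $\|G\|_\infty\le\rho$ and $M_j\le q+1$ for all $j$, since these conditions are closed. For $\ell'>\ell$, the set

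$$
\Big\{\int_{-u}^{\log\tau}\xi^2\le\ell'^2u\ \text{ for all }u\ge u_0\Big\}
$$

is closed, convex and symmetric, and its Gaussian probability tends to one as $u_0\to\infty$. By (∗), so does its $\Pi_\infty$-probability. Hence $\Pi_\infty$-almost every $f$ belongs to $\mathcal F_0(M,L)$.

It remains to pass from the Bayes risk to a fixed density. Let $T$ be arbitrary. Let $\bar f_n$ be an estimator of the form (8) whose kernel is bounded, is supported in $[0,1]$, and has the moments listed in (b). Since $M_j\le q+1$, the fourth moment of $n^{r/2}(\bar f_n-f(0))$ is bounded by a constant $C$, uniformly in $n$ and over the support of $\Pi_\infty$.

Let $T_n'$ be the point of $[\bar f_n-sn^{-r/2},\bar f_n+sn^{-r/2}]$ nearest to $T_n$. Then $T_n'$ is bounded, and

$$
|T_n'-f(0)|\le\max\{|T_n-f(0)|,\ |\bar f_n-f(0)|-sn^{-r/2}\}.
$$

Thus $\mathcal R(T',f)\le\mathcal R(T,f)+C/s^2$. The normalized risks of $T'$ are uniformly bounded, so Fatou's lemma applies to the limit superior. By (22),

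$$
\int\mathcal R(T',f)\,d\Pi_\infty\ge C_*M^rL^{2-2r}-\varepsilon .
$$

Letting $s\to\infty$ and then $\varepsilon\to0$ proves the theorem.

**5. Unbiasedness and positivity.** Walter and Blum observed that the Dirichlet sequence gains its fast rates at the cost of asymptotic bias at some continuous densities. For that reason they preferred nonnegative sequences. In the present problem full efficiency is compatible with asymptotic unbiasedness, but not with nonnegativity. Put

$$
C_+=\Big(\frac{2-r}{rv}\Big)^r(1-r)^{1-r}.
$$

THEOREM 4. (i) *For the sequence* (8), *$\int\delta_mf\to f(0)$ for every density $f$ continuous at $0$.*

(ii) *There is a density $f_0\in\mathcal F_0(M,L)$ with the following property. If $T_n=n^{-1}\sum_{i\le n}\delta_n^+(X_i)$, where $\delta_n^+\ge0$ and $\int\delta_n^+=1$, then*

$$
\liminf_{n\to\infty}n^rE_{f_0}(T_n-f_0(0))^2\ge\begin{cases}C_+M^rL^{2-2r},&\lambda\le2,\\ \infty,&\lambda>2.\end{cases}
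$$

(iii) *For $\lambda\le2$ we have $C_*<C_+$.*

By Proposition 1, $\int\delta_m=1$ and $\int|\delta_m|=\int|K|<\infty$. Outside any neighborhood of $0$, $\delta_m\to0$ both uniformly and in $L^1$. These are the four conditions of Theorem 3 of Walter and Blum. Part (i) follows on splitting $\int\delta_m(f-f(0))$ at the boundary of a small ball.

For (ii), suppose first that $\lambda\le2$. For small $a$, choose a density $f_0$ which equals $M-L|x|^\lambda$ on $|x|\le a$ and is at most $M-La^\lambda$ elsewhere. We need only consider subsequences along which the bias tends to zero. Along these, for any $a'\in(0,a]$, the mass $q_n$ of $\delta_n^+$ in $|x|\le a'$ tends to one. Let $\delta$ be the restriction of $\delta_n^+/q_n$ to that ball, and put $\theta=M-La'^\lambda$. The mean square error is at least

$$
q_n^2\Big\{\frac\theta n\int\delta^2+L^2\Big(\int|x|^\lambda\delta\Big)^2\Big\}-\frac{M^2}n .
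$$

The expression in braces is convex on the set of probability densities $\delta$. For a suitable $m$, its first order condition is satisfied by $\delta(x)=mK_+(mv|x|^d)$, where

$$
K_+(t)=(1+1/\beta)(1-t^\beta)_+ .
$$

Since $\int K_+^2=2-r$ and $\int t^\beta K_+=1-r$, the minimum is

$$
\min_{m>0}\{\theta(2-r)m/n+\ell^2(1-r)^2m^{-2\beta}\}=C_+\theta^rL^{2-2r}n^{-r}.
$$

Now let $a'\to0$. For $\lambda>2$, use the density just constructed for the exponent $2$. It is a polynomial near $0$, so it lies in $\mathcal F_0(M,L)$, and the mean square error at it is at least of order $n^{-4/(4+d)}$.

For (iii), note that $B=1$ when $\lambda\le2$. The Mellin transform of $K_+$ is

$$
k_+(z)=\frac{\beta+1}{(z+1)(z+\beta+1)},
$$

and $|k_+(\beta+i\omega)|<1-r$ for $\omega\ne0$. We apply Poisson's formula to $\log|k_+|^2$ and Jensen's inequality on the left edge. This gives

$$
0=\log|k_+(0)|^2<\int p_-\log p_-+r\log\frac{2\pi(2-r)}r+2(1-r)\log(1-r).
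$$

By (7) the integral equals $-\log b^2$. In view of (e), the inequality says exactly that $C_*<C_+$.

REMARK. For $d=1$ the constants are as follows.

| $\lambda$ | $C_*$ | $C_+$ |
|---|---|---|
| $1/2$ | $(2/\pi)^{1/2}\approx0.798$ | $3^{1/2}/2\approx0.866$ |
| $1$ | $0.645$ | $3^{-1/3}\approx0.693$ |
| $2$ | $0.547$ | $0.576$ |

In the last two rows $K_+$ is the triangular kernel and the Epanechnikov kernel, and $C_+$ is the classical minimax constant for kernel estimators under the ordinary Lipschitz condition. At every fixed density satisfying that condition, Theorem 1 gives a strictly smaller constant for the mean risk. The classical lower bound does not prevent this, because its unfavorable density changes with $n$.
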